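# Asymptotic Normality of Partial Posteriors via Conditioning on the Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong and Ghosh (2016) gave a Bernstein–von Mises theorem for the partial posterior obtained by requiring an $M$-estimator to fall in a fixed neighbourhood. Their argument goes through the full posterior, the maximum likelihood estimator and a semiparametric Bernstein–von Mises theorem. We prove the result in a few lines by conditioning on the parameter and applying dominated convergence. Of their assumptions, only the consistency and asymptotic normality of the estimator are used, and inefficient estimators are covered. We also treat their two companion theorems on partial posteriors, and show by examples where the printed statements need interpretation or correction.

## 1. Introduction

This note has two aims. The first is to give a short proof of the main theorem of Zhong and Ghosh (2016), hereafter ZG, on approximate Bayesian computation (ABC). The second is to settle how its hypotheses must be read.

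The rejection form of ABC draws $\theta$ from the prior, simulates data given $\theta$, and keeps the draw if a summary statistic falls in a prescribed neighbourhood $O$. Suppose the summary is an $M$-estimator $\tilde\theta$ with Godambe variance $\tilde V$. Theorem 2 of ZG, which we take as their main theorem, says that $(n/\tilde V)^{1/2}(\theta-\tilde\theta)$ is asymptotically standard normal given $\tilde\theta\in O$. Their Theorem 1 is its prototype for the maximum likelihood estimator (MLE), and their Theorem 3 concerns more general statistics.

Posteriors given the exact value of a statistic were studied by Doksum and Lo (1990), Clarke and Ghosh (1995) and Yuan and Clarke (2004). Frazier et al. (2018) found the limiting shape of the ABC posterior for shrinking tolerances. In that regime Li and Fearnhead (2018) proved normality after regression adjustment, assuming Edgeworth-type bounds. These finer questions call for stronger assumptions. For a fixed tolerance, Miller and Dunson (2019) showed that the posterior tends to a reweighted prior, because acceptance is asymptotically decided by $\theta$; see also Legramanti, Durante and Alquier (2022). We borrow this idea.

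Our observation is that the same idea gives the theorem of ZG at once. For fixed $\theta$, the acceptance event has probability tending to zero or one, so it cannot disturb the sampling limit of the estimator. It remains only to integrate over $\theta$. This removes the following steps from the proof in ZG, the only earlier proof known to us:

- the change of measure;
- the Taylor expansions about the MLE in their Lemma 2;
- the parametric Bernstein–von Mises theorem and that of Rivoirard and Rousseau (2012);
- the splitting of the sample space and the likelihood ratio bound.

One qualification is needed. In ZG, $\theta_0$ denotes both the centre of $O$ and the unknown value generating the data. Their formula for the partial posterior averages over generating values, so we read their hypotheses and their variance as referring to whichever value generates the data. If either is frozen at the centre of $O$, the statement is false.

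Section 2 states the three theorems, numbered as in ZG. Section 3 justifies our reading, and Section 4 discusses the result. Proofs are in the appendices. The proof of the main theorem is Appendix B, which depends on no other appendix.

## 2. Asymptotic Normality of Partial Posterior

Under $P_\theta$, let $X_1,X_2,\ldots$ be independent with density $f(x\mid\theta)$, where $\theta$ ranges over an open interval. Write $X^n=(X_1,\ldots,X_n)$. The prior $\Pi$ is a probability measure with a Lebesgue density, and $\mathrm{pr}$ and $E$ refer to the joint law of $\theta$ and the data. Fix any $\varepsilon>0$ and put $O=(\theta_0-\varepsilon,\theta_0+\varepsilon)$. We suppose $\Pi(O)>0$, which is forced by posterior consistency at $\theta_0$. Statistics may be defined arbitrarily on events whose probability tends to zero.

**Definition 1 (Partial Posterior with Fixed Tolerance).** For a statistic $S$ and a function $T$ of $(\theta,X^n)$,
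$$
\mathrm{pr}(T\le t\mid S\in O)=\frac{\int P_\theta(T\le t,\ S\in O)\,\Pi(d\theta)}{\int P_\theta(S\in O)\,\Pi(d\theta)}. \tag{2.1}
$$

This is the formula with which Appendix A of ZG begins. It is a nonrandom number, so the qualifier "a.s." in their Theorems 1 and 2 adds nothing. We begin with the MLE $\hat\theta$ and the observed information per observation, $\hat I$.

**Theorem 1.** *Suppose that for $\Pi$-almost every true value, $\hat\theta$ is consistent and*
$$
\mathrm{pr}\{(n\hat I)^{1/2}(\theta-\hat\theta)\le t\mid X^n\}\to\Phi(t)
$$
*in probability for every $t$. Then, for every $t$,*
$$
\mathrm{pr}\{(n\hat I)^{1/2}(\theta-\hat\theta)\le t\mid \hat\theta\in O\}\to\Phi(t).
$$

*Proof.* Given in Appendix A.

Now let $\tilde\theta$ solve $\sum_i g(X_i,\tilde\theta)=0$. Put
$$
G(\theta,s)=E_\theta\, g(X,s),\qquad G_1=\partial G/\partial\theta,\qquad v(\theta,s)=\mathrm{var}_\theta\, g(X,s).
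$$
As usual for a Godambe variance, $G(s,s)=0$, and $G_1$ and $v$ are continuous and nonzero at the points $(s,s)$. Define
$$
\tilde V=\frac{v(\theta,\tilde\theta)}{G_1(\tilde\theta,\tilde\theta)^2},\qquad T_n=(n/\tilde V)^{1/2}(\theta-\tilde\theta).
$$
The numerator of $\tilde V$ is the $V_0$ of ZG, computed under the value generating the data. The plug-in version $v(\tilde\theta,\tilde\theta)$ would serve equally well.

**Assumption 1.** For $\Pi$-almost every $\theta$, $\tilde\theta\to\theta$ in $P_\theta$-probability.

**Assumption 2.** For $\Pi$-almost every $\theta$, $(n/\tilde V)^{1/2}(\tilde\theta-\theta)\to N(0,1)$ in distribution under $P_\theta$.

Together these are the $M$-estimator half of Assumption 2 of ZG, with strong consistency relaxed and with asymptotic normality in its usual sense for $M$-estimators. Both concern the sampling distribution at a fixed parameter value.

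**Theorem 2.** *Under Assumptions 1 and 2, for every $\varepsilon>0$,*
$$
\lim_{n\to\infty}\ \sup_{t\in\mathbb R}\left|\mathrm{pr}\left\{(n/\tilde V)^{1/2}(\theta-\tilde\theta)\le t\ \middle|\ \tilde\theta\in O\right\}-\Phi(t)\right|=0 .
$$

*Proof.* Given in Appendix B.

**Remark 1.** If $P_\theta(T_n\le t)$ has a limit $H_\theta(t)$ depending on $\theta$, the same proof gives
$$
\mathrm{pr}(T_n\le t\mid\tilde\theta\in O)\to\frac1{\Pi(O)}\int_O H_\theta(t)\,\Pi(d\theta). \tag{2.2}
$$

ZG assume asymptotic normality without displaying the variance. For completeness we include the textbook calculation that identifies it (compare van der Vaart, 1998, Chapter 5). For smooth $g$, it makes Assumption 2 a consequence of Assumption 1.

**Lemma 1.** *Fix $\theta$ and suppose $\tilde\theta\to\theta$ in $P_\theta$-probability. Suppose that on a neighbourhood of $\theta$, $g(x,\cdot)$ is continuously differentiable, with derivative bounded by a $P_\theta$-integrable function of $x$. Then, under $P_\theta$,*
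$$
n^{1/2}(\tilde\theta-\theta)=G_1(\theta,\theta)^{-1}n^{-1/2}\sum_i g(X_i,\theta)+o_p(1), \tag{2.3}
$$
*and $T_n\to N(0,1)$ in distribution.*

*Proof.* Given in Appendix C.

**Remark 2.** Specifying the variance in Assumption 2 loses nothing relative to ZG. Keep Assumption 1, and grant instead what they draw from Rivoirard and Rousseau: for almost every true value, the full posterior law of
$$
W_n=\pm\{n/v(\tilde\theta,\tilde\theta)\}^{1/2}G(\theta,\tilde\theta)
$$
tends to $N(0,1)$ in probability. Here we take the sign to be that of $G_1(\tilde\theta,\tilde\theta)$. Appendix A, applied to $W_n$ and $\tilde\theta$, gives the same limit conditionally on $\tilde\theta\in O$. By the mean value theorem,
$$
G(\theta,s)=G(\theta,s)-G(s,s)=G_1(\xi,s)(\theta-s) \tag{2.4}
$$
for some $\xi$ between $s$ and $\theta$. Hence $W_n=R_nT_n$, where $R_n\to1$ in probability under almost every $P_\theta$, and so under $\mathrm{pr}$. Since $\mathrm{pr}(\tilde\theta\in O)\to\Pi(O)>0$, Slutsky's theorem gives the conclusion of Theorem 2 again.

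**Remark 3.** The proof in ZG passes through asymptotic normality of $T_n$ under the *full* posterior. They also assume it for $(n\hat I)^{1/2}(\theta-\hat\theta)$. Comparing posterior interquartile ranges gives $\tilde V\hat I\to1$, so that route reaches only efficient estimators. Theorem 2 has no such restriction.

**Example 1.** In the Laplace location model with known scale $\lambda$, take $\tilde\theta=\bar X$. Assumptions 1 and 2 hold with $\tilde V=2\lambda^2$ by the central limit theorem. Theorem 2 therefore applies, although the inverse Fisher information is only $\lambda^2$.

The third theorem conditions on the exact value of a statistic $S\in\mathbb R^q$. Let $h(\theta)=E_\theta b(X)$ for an $\mathbb R^q$-valued function $b$. Fix $a\ne0$, put $\psi=a^Tb$, and let $\tilde\Sigma$ be a covariance estimator. The next two assumptions are imposed for $\Pi$-almost every true value $\tau$, with limits in $P_\tau$-probability.

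**Assumption 3.** $n^{1/2}\{S-n^{-1}\sum_i b(X_i)\}\to0$ and $a^T\tilde\Sigma a\to\mathrm{var}_\tau\psi>0$.

**Assumption 4.** The function $\psi$ is bounded. There are sets $B_n$ with
$$
\Pi(B_n\mid X^n)\to1,\qquad \sup_{\theta\in B_n}E_\tau\log^2\{f(X\mid\theta)/f(X\mid\tau)\}\to0,
$$
such that for every real $u$,
$$
\frac{\int_{B_n}\prod_i f_{n,u}(X_i\mid\theta)\,\Pi(d\theta)}{\int_{B_n}\prod_i f(X_i\mid\theta)\,\Pi(d\theta)}\to1 . \tag{2.5}
$$
Here $f_{n,u}(x\mid\theta)$ is the density proportional to $f(x\mid\theta)\exp\{-un^{-1/2}\psi(x)\}$.

Assumption 3 follows from Assumptions 5 and 6 of ZG. Assumption 4 is the part that we need of the conditions of Theorem 2.1 of Rivoirard and Rousseau, with their (A3) written in terms of likelihoods.

**Theorem 3.** *Let $U_n=n^{1/2}a^T\{h(\theta)-S\}/(a^T\tilde\Sigma a)^{1/2}$. Under Assumptions 3 and 4,*
$$
E\sup_{t\in\mathbb R}|\mathrm{pr}(U_n\le t\mid S)-\Phi(t)|\to0 .
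$$

*Proof.* Given in Appendix D.

This is weaker than Theorem 3 of ZG, which asserts almost sure convergence. Example 4 shows that the almost sure assertion is false.

## 3. Scope of the Assumptions

### 3.1. Conditioning under the Observed Data

Remark 2 of ZG suggests an alternative to (2.1), in which the data come from $P_{\theta_0}$. Let $Q$ be the law obtained by drawing $X^n$ from $P_{\theta_0}$ and then $\theta$ from the full posterior. In regular models the conclusion holds for $Q$ too, with all hypotheses and the variance taken at $\theta_0$.

**Proposition 1.** *Suppose the conditions of Theorem 1 and Lemma 1 hold at $\theta_0$. Under $P_{\theta_0}$, suppose the score $\ell$ has mean zero and variance $I\in(0,\infty)$, that $\hat I\to I$ in probability, and that the usual relations*
$$
n^{1/2}(\hat\theta-\theta_0)=I^{-1}n^{-1/2}\sum_i\ell(X_i)+o_p(1),\qquad G_1(\theta_0,\theta_0)=E_{\theta_0}\{g(X,\theta_0)\ell(X)\}
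$$
*hold. Take $v(\theta_0,\tilde\theta)$ as the numerator of $\tilde V$. Then $Q(T_n\le t\mid\tilde\theta\in O)\to\Phi(t)$ for every $t$.*

*Proof.* Given in Appendix E.

### 3.2. Counterexamples

We return to the joint law. The base model for the following examples is
$$
f(x\mid\theta)=\exp\{\theta x-\kappa(\theta)\},\qquad 0\le x\le1,
$$
with $\Pi$ uniform on $(-1,1)$, $\theta_0=0$ and $g(x,s)=x-\kappa'(s)$. Derivations are in Appendix F.

**Example 2.** The base model satisfies the assumptions of ZG at every true value. If the numerator of $\tilde V$ is frozen at $v(\theta_0,\tilde\theta)$, then $\lim\mathrm{pr}(T_n\le t\mid\tilde\theta\in O)>\Phi(t)$ for all $t>0$ and $\varepsilon>0$.

**Example 3.** Replace $f(x\mid\theta)$ by $f(x\mid1/4)$ for $\theta>1/2$. The stated assumptions of Theorems 1 and 2 of ZG still hold at $\theta_0$. For $\varepsilon=1$, the limit in both theorems is $\tfrac34\Phi(t)$. Thus hypotheses at the centre of $O$ alone do not suffice.

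**Example 4.** In the base model let $b(x)=x$ and $a=1$, and let $\tilde\Sigma$ be the sample variance. Put $c_n=\tfrac12+\sin\log n$ and
$$
S=\begin{cases}c_n+(4X_2-2)/n,& X_1\le n^{-1/4},\\ \bar X,&\text{otherwise.}\end{cases}
$$
The assumptions of Theorem 3 of ZG hold at every true value, but $\liminf_n\mathrm{pr}(|U_n|\le1\mid S)=0$ almost surely.

## 4. Discussion

Theorem 2 holds because the sampling limit of $T_n$ is the same for almost every $\theta$, while acceptance depends asymptotically on $\theta$ alone. This is akin to mixing convergence in the sense of Rényi (1958). The proof uses neither independence of the observations nor the estimating equation, so it applies to any consistent estimator with an asymptotically normal pivot.

The proof also shows what the theorem does not say. The centre $\tilde\theta$ is computed from the simulated sample and varies between draws. The accepted values of $\theta$ do not concentrate: their law tends to the prior restricted to $O$. Calibrated credible intervals need an adjustment or a shrinking tolerance, as in Frazier et al. (2018) and Li and Fearnhead (2018). We have not considered the dimension reduction results of ZG.

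## Appendix A. Proof of Theorem 1

As in ZG we average the full posterior, but we do so under the joint law. Let $A_n=\{\hat\theta\in O\}$, and let $F_n(t)$ be the full posterior probability in the hypothesis. Consistency gives $P_\theta(A_n)\to1_O(\theta)$ for almost every $\theta$, so $\mathrm{pr}(A_n)\to\Pi(O)>0$. Since $A_n$ is determined by $X^n$,
$$
\left|\mathrm{pr}\{(n\hat I)^{1/2}(\theta-\hat\theta)\le t\mid A_n\}-\Phi(t)\right|
=\frac{|E[1_{A_n}\{F_n(t)-\Phi(t)\}]|}{\mathrm{pr}(A_n)}
\le\frac{\int E_\tau|F_n(t)-\Phi(t)|\,\Pi(d\tau)}{\mathrm{pr}(A_n)} .
$$
The right side tends to zero by dominated convergence. ∎

## Appendix B. Proof of Theorem 2

Let $A_n=\{\tilde\theta\in O\}$ and fix $t$. Almost every $\theta$ satisfies both assumptions and is not an endpoint of $O$. Take such a $\theta$. If $\theta\notin O$, then $P_\theta(A_n)\to0$. If $\theta\in O$, then $P_\theta(A_n)\to1$, and $P_\theta(T_n\le t)\to\Phi(t)$ by Assumption 2 and the symmetry of the normal law. In both cases,
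$$
P_\theta(A_n)\to1_O(\theta),\qquad P_\theta(T_n\le t,\ A_n)\to\Phi(t)1_O(\theta).
$$
These probabilities are bounded by one, so dominated convergence in (2.1) gives
$$
\mathrm{pr}(T_n\le t\mid A_n)\to\frac{\Phi(t)\Pi(O)}{\Pi(O)}=\Phi(t).
$$
Distribution functions converging to a continuous distribution function converge uniformly. ∎

## Appendix C. Proof of Lemma 1

Write $\dot g=\partial g/\partial s$. With probability tending to one, the estimating equation reads
$$
0=n^{-1/2}\sum_i g(X_i,\theta)+D_n\,n^{1/2}(\tilde\theta-\theta),\qquad D_n=\frac1n\sum_i\int_0^1\dot g\{X_i,\theta+r(\tilde\theta-\theta)\}\,dr .
$$
Let $w_\delta(x)=\sup_{|s-\theta|\le\delta}|\dot g(x,s)-\dot g(x,\theta)|$. When $|\tilde\theta-\theta|\le\delta$, $D_n$ is within $n^{-1}\sum_i w_\delta(X_i)$ of $n^{-1}\sum_i\dot g(X_i,\theta)$. Since $E_\theta w_\delta\to0$ as $\delta\to0$, the law of large numbers gives $D_n\to E_\theta\dot g(X,\theta)$ in probability.

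This limit is the derivative of $G(\theta,\cdot)$ at $\theta$, which equals $-G_1(\theta,\theta)$ by (2.4). This proves (2.3). Finally $\tilde V\to v(\theta,\theta)/G_1(\theta,\theta)^2$ in probability, so the central limit theorem and Slutsky's theorem finish the proof. ∎

## Appendix D. Proof of Theorem 3

The first step is the Laplace transform argument of Rivoirard and Rousseau. Fix $\tau$ as in the assumptions, and put $Z_n=n^{1/2}\{E_\theta\psi-n^{-1}\sum_i\psi(X_i)\}$. As $\psi$ is bounded, expanding its cumulant generating function gives, uniformly in $\theta$,
$$
\prod_i\frac{f_{n,u}(X_i\mid\theta)}{f(X_i\mid\theta)}=\exp\left\{uZ_n-\tfrac12u^2\,\mathrm{var}_\theta\psi+O(n^{-1/2})\right\}.
$$
The inequality $1-r\le-\log r$ gives
$$
\|f(\cdot\mid\theta)-f(\cdot\mid\tau)\|_1\le2E_\tau|\log\{f(X\mid\theta)/f(X\mid\tau)\}|,
$$
so $\mathrm{var}_\theta\psi\to\mathrm{var}_\tau\psi$ uniformly on $B_n$. Thus (2.5) says that, in $P_\tau$-probability,
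$$
E(e^{uZ_n}\mid X^n,\theta\in B_n)\to\exp(\tfrac12u^2\,\mathrm{var}_\tau\psi).
$$
Every subsequence has a further subsequence along which this holds almost surely for all rational $u$, and hence for all $u$ by convexity. Convergence of moment generating functions implies weak convergence. Using also $\Pi(B_n\mid X^n)\to1$ and Assumption 3, we obtain
$$
K_n:=\sup_t|\mathrm{pr}(U_n\le t\mid X^n)-\Phi(t)|\to0
$$
in $P_\tau$-probability. Dominated convergence over $\tau$ gives $EK_n\to0$. By the tower property, the supremum in the theorem is at most $E(K_n\mid S)$, whose mean is $EK_n$. ∎

## Appendix E. Proof of Proposition 1

Let $V=v(\theta_0,\theta_0)/G_1(\theta_0,\theta_0)^2$. The influence functions $\ell/I$ and $g(\cdot,\theta_0)/G_1(\theta_0,\theta_0)$ have variances $I^{-1}$ and $V$, and covariance $I^{-1}$. Hence $n^{1/2}(\hat\theta-\tilde\theta)\to N(0,V-I^{-1})$, as in Hausman (1978). Conditioning on the data,
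$$
E_Q\,e^{iu\sqrt n(\theta-\tilde\theta)}
=E_{\theta_0}\!\left[e^{iu\sqrt n(\hat\theta-\tilde\theta)}E\{e^{iu\sqrt n(\theta-\hat\theta)}\mid X^n\}\right]
\to e^{-u^2(V-I^{-1})/2}\,e^{-u^2I^{-1}/2}=e^{-u^2V/2},
$$
because the inner expectation is bounded and tends to $e^{-u^2I^{-1}/2}$ in probability. Since $\tilde V\to V$ in probability and $Q(\tilde\theta\in O)\to1$, the result follows. ∎

## Appendix F. Derivation of Examples

### F.1. Derivation of Example 2

We first check the assumptions of ZG at a true value $\tau\in(-1,1)$. The function $G(\theta,s)=\kappa'(\theta)-\kappa'(s)$ is smooth. The estimator $\tilde\theta=(\kappa')^{-1}(\bar X)$ is strongly consistent, asymptotically normal and eventually equal to the MLE. Their Assumption 4 is Jensen's inequality. The log likelihood has second derivative $-n\kappa''(\theta)$, and $\kappa''$ is continuous and positive on $[-1,1]$. Taylor expansion and dominated convergence therefore give the Bernstein–von Mises theorem, and posterior consistency, almost surely.

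For the conditions of Rivoirard and Rousseau, both $x$ and the log density are bounded. Take
$$
B_n=\left\{\theta:E_\tau\log^2\{f(X\mid\theta)/f(X\mid\tau)\}\le n^{-1/2}\right\}.
$$
This set lies between two intervals centred at $\tau$ with radii of order $n^{-1/4}$. Its posterior mass tends to one, and the log density ratio tends to zero uniformly on it, which gives their (A1) and (A2). Tilting by $x$ shifts $\theta$ by $-un^{-1/2}$. The ratio in (2.5) is thus eventually $\Pi(B_n-un^{-1/2}\mid X^n)/\Pi(B_n\mid X^n)$, which tends to one.

Now $v(\theta,s)=\kappa''(\theta)$. With the numerator frozen, (2.2) applies with
$$
H_\theta(t)=\Phi\left[t\{\kappa''(0)/\kappa''(\theta)\}^{1/2}\right].
$$
Euler's product for $\sinh$ gives $\kappa(\theta)=\theta/2+\sum_{k\ge1}\log(1+\theta^2/d_k^2)$, where $d_k=2\pi k$. For $\theta\ne0$, the $k$th term has second derivative $2(d_k^2-\theta^2)/(d_k^2+\theta^2)^2<2/d_k^2$. Hence $\kappa''(\theta)<\kappa''(0)$, and $H_\theta(t)>\Phi(t)$ for $t>0$.

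### F.2. Derivation of Example 3

Under $P_0$, the posterior mass of $(1/2,1)$ is almost surely exponentially small, so the checks in F.1 persist at $\theta_0=0$. For $\varepsilon=1$, $P_\theta(\tilde\theta\in O)\to1$ for every $\theta$.

If $\theta<1/2$, then $P_\theta(T_n\le t)\to\Phi(t)$. If $\theta>1/2$, then $\tilde\theta\to1/4$ and $\tilde V\to1/\kappa''(1/4)$, so $T_n\to+\infty$. Integration gives the limit $\tfrac34\Phi(t)$. In both cases $\tilde\theta$ is eventually the MLE and $\tilde V\hat I\to1$, so the same limit arises in Theorem 1.

### F.3. Derivation of Example 4

Since $X_1>0$ almost surely, $S=\bar X$ for all large $n$. Together with F.1, this verifies the assumptions.

Let $J_n=[c_n-2/n,c_n+2/n]$. The sequence $\bar X-c_n$ changes sign infinitely often, and it moves by at most $2/n$ between $n$ and $n+1$. Hence $S\in J_n$ infinitely often, almost surely.

We next bound the density of $S$ on $J_n$, uniformly in $\theta$. Since $e^{-1}\le f\le e$, the first branch contributes between $e^{-2}n^{3/4}/4$ and $e^2n^{3/4}/4$. The second contributes at most the density of $\bar X$, which is log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5), so this contribution is $O(n^{1/2})$.

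Consequently, whenever $S\in J_n$, the density of $\theta$ given $S$ is bounded by a constant. As $\tilde\Sigma\le1$, the event $|U_n|\le1$ implies $|\kappa'(\theta)-S|\le n^{-1/2}$, which confines $\theta$ to an interval of length $O(n^{-1/2})$. Thus, almost surely, $\mathrm{pr}(|U_n|\le1\mid S)=O(n^{-1/2})$ along infinitely many $n$.

## References

Clarke, B. and Ghosh, J. K. (1995). Posterior convergence given the mean. *Ann. Statist.* **23**, 2116–2144.

Doksum, K. A. and Lo, A. Y. (1990). Consistent and robust Bayes procedures for location based on partial information. *Ann. Statist.* **18**, 443–453.

Frazier, D. T., Martin, G. M., Robert, C. P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* **105**, 593–607.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* **46**, 1251–1271.

Legramanti, S., Durante, D. and Alquier, P. (2022). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. arXiv:2206.06991.

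Li, W. and Fearnhead, P. (2018). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika* **105**, 301–318.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307–358.

Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.* **114**, 1113–1125. arXiv:1506.06101.

Rényi, A. (1958). On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.* **9**, 215–228.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* **40**, 1489–1523. Conditions are numbered here as in arXiv:0908.4167.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Yuan, A. and Clarke, B. (2004). Asymptotic normality of the posterior given a statistic. *Canad. J. Statist.* **32**, 119–137.

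Zhong, X. and Ghosh, M. (2016). Approximate Bayesian computation via sufficient dimension reduction. arXiv:1608.05173.
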